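# Foreseeable Belief Change: The Next-Time Logic of Conditioning a Preference Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who updates by conditioning can sometimes tell in advance how her beliefs will change. We determine what she can foresee when her prior is a preference ordering. We work in Friedman and Halpern's synchronous multi-agent systems with perfect recall, and in their propositional language of knowledge, conditionals, and next time. Each agent is assumed to have a single prior, a partial order on all the runs. We give a sound and strongly complete axiomatization, whose reflection axioms relate the present to every later time. This unbounded reach is necessary: no set of valid axiom schemes of bounded temporal depth is complete, even together with finitely many schematic rules that preserve validity in each system. Nevertheless, validity is PSPACE-complete. The obstruction needs both incomparable runs and infinite descending chains. For well-founded orderings, and again for ranked orderings, we obtain a finite axiomatization with one reflection axiom that looks one step ahead.

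## 1 Introduction

A technician believes that a certain gate is working, and is about to run a test. Can she know now that, whatever the outcome, she will lose this belief? Can she know that she will acquire a belief that she now lacks? Can she know that after enough tests she will believe the opposite of what she believes today? For a Bayesian, such questions are governed by the principle of *reflection* [vF84]. We ask them about an agent who only compares possibilities.

Friedman and Halpern [FH97] provide a framework in which the questions can be posed. An agent starts with a prior plausibility measure on the runs of a system and conditions it on what she learns. Since the language has operators for both knowledge and time, it can describe her present attitude to her future beliefs. Friedman and Halpern axiomatize systems in which plausibility may change arbitrarily. They also show that, under mild assumptions, conditioning on *some* plausibility measure imposes no further constraints on formulas in which no temporal operator lies in the scope of an epistemic one.

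In their running example of circuit diagnosis, however, the priors have a particular form. They are *preference orderings*, the standard semantics for defaults [KLM90]. What is the logic of conditioning a preference ordering, when the agent may reason about her own future?

We answer this question for synchronous systems with perfect recall in which each agent has one ordering of all the runs, and for the language whose only temporal operator is "next". The technician can foresee losing a belief, and she can foresee acquiring one. But she cannot foresee losing a belief and then acquiring its negation, however long she spends undecided in between. Her prior carries information through the undecided period that her conditional beliefs during that period do not reveal.

We isolate this information and use it to give a strongly complete axiomatization. The same phenomenon shows that there is no finite axiomatization by valid schemes and schematic rules that preserve validity in each system. This may be surprising, since the logic of preference orderings [Bur81] and the logic of knowledge with synchrony and perfect recall [HMV04] are both finitely axiomatized, and conditioning proceeds one step at a time. We also show that the logic is PSPACE-complete, and that finite axiomatizability returns if the orderings are well-founded or ranked.

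Section 2 reviews the framework and gives two examples. Section 3 presents the results and compares them with earlier work. We conclude in Section 4. The longer proofs are in Appendix A.

## 2 Knowledge, Preference, and Time

### 2.1 Preferential Systems

Fix agents $1,\dots,n$, where $n\ge1$. The language $\mathcal L^{KCT}$ of [FH97] is built from primitive propositions using the Boolean connectives, the knowledge operators $K_i$, the conditionals $\to_i$, and the next-time operator $\bigcirc$. Material implication is written $\Rightarrow$. The *temporal depth* of a formula is the depth of nesting of $\bigcirc$. We drop the subscript $i$ when only one agent is being discussed.

A synchronous system with perfect recall can be presented by a nonempty set $R$ of runs, a truth assignment at each point $(r,m)\in R\times\mathbb N$, and equivalence relations
$$\sim_i^0\ \supseteq\ \sim_i^1\ \supseteq\ \cdots$$
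on $R$. Here $r\sim_i^m r'$ means that agent $i$ has the same local state in $r$ and $r'$ at time $m$. We call the equivalence classes her *cells* at time $m$. When the time is understood, a *$\phi$-run* is a run where $\phi$ holds at that time.

An *ordered system* also has a preorder $\preceq_i^m\ \subseteq\ \sim_i^m$ for each $i$ and $m$. Lower runs are preferred. At a point $(r,m)$:

- $\bigcirc\phi$ holds if $\phi$ holds at $(r,m+1)$.
- $K_i\phi$ holds if all the runs in the cell of $r$ are $\phi$-runs.
- $\phi\to_i\psi$ holds if for each $\phi$-run $w$ in the cell there is a $\phi$-run $v\preceq_i^m w$ such that each $\phi$-run $u\preceq_i^m v$ is a $\psi$-run.

The last clause is the one that [FH97] takes from [Lew73, Bou94]. Since conditionals are constant on cells, we can define belief by $B_i\phi := \mathit{true}\to_i\phi$. A formula is *valid in* a system if it holds at all of its points.

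An ordered system is *preferential* if each agent has a strict partial order $\prec_i$ on $R$, her *prior*, such that
$$v\preceq_i^m w\quad\text{iff}\quad v\sim_i^m w\ \text{ and }\ (v\prec_i w\text{ or }v=w).$$
This is the condition PRIOR of [FH97], for a prior that does not depend on the run and is induced by a preference ordering of all the runs.

It is convenient to rephrase conditionals as comparisons. Let $\phi\ll_i\psi$ abbreviate $(\phi\vee\psi)\to_i\neg\phi$, read "$\phi$ is negligible beside $\psi$". Then
$$(\phi\to\psi)\ \Leftrightarrow\ \big((\phi\wedge\neg\psi)\ll\phi\big).\tag{1}$$
We also use an auxiliary operator that is *not* part of the language: $\Diamond_i\phi$ holds at $(r,m)$ if there is a $\phi$-run $v\preceq_i^m r$. In every ordered system,
$$(\phi\ll\psi)\ \Leftrightarrow\ K\big(\phi\Rightarrow\Diamond(\psi\wedge\neg\Diamond\phi)\big).\tag{2}$$
The implication from left to right is immediate. For the converse, a $(\phi\vee\psi)$-run that satisfies $\neg\Diamond\phi$ is its own witness. Any other such run inherits a witness from a $\phi$-run at or below it.

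### 2.2 Example: Two Foreseen Changes of Mind

**Example 2.1.** A technician has narrowed the set of faulty gates down to $\{1\}$, $\{2\}$, $\{1,3\}$, or $\{2,3\}$. There is one run for each set, and she orders the runs by inclusion, as in one of the diagnosis systems of [FH97]. Thus, she believes that gate 3 works. Her next test reveals whether exactly one of gates 1 and 3 is faulty. It leaves either $\{1\}$ and $\{2,3\}$, or $\{2\}$ and $\{1,3\}$. In both cases the remaining runs are incomparable. She therefore knows that she will be undecided about gate 3.

**Example 2.2.** There are runs $a_j$ and $b_j$ for $j\in\mathbb N$, ordered by
$$\cdots\prec a_1\prec b_1\prec a_0\prec b_0.$$
The proposition $p$ is always true on the runs $a_j$ and always false on the runs $b_j$. At time 0 the agent knows nothing, and is undecided about $p$. At time 1 she learns $j$. She therefore knows that she will believe $p$.

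These are qualitative versions of *dilation* [SW93] and of *reasoning to a foregone conclusion* [KSS96]. One might try to combine them, passing from belief to indecision and then to disbelief. This cannot be done.

### 2.3 Fading Systems

Call an ordered system *fading* if $\preceq_i^{m+1}\ \subseteq\ \preceq_i^m$ for all $i$ and $m$. An agent in a fading system may discard comparisons, but she never acquires new ones. Every preferential system is fading.

**Proposition 2.3.** *For every $k$, the following formula is valid in all fading systems:*
$$\mathrm{NR}_k:\qquad B\bigcirc^k p\ \Rightarrow\ \neg K\bigcirc^k B\neg p.$$

*Proof.* If $B\bigcirc^kp$ holds at $(r,m)$, then the cell contains a run $v$ such that $p$ holds at $(u,m+k)$ for all $u\preceq^m v$. This includes all $u\preceq^{m+k}v$. Hence $B\neg p$ fails at $(v,m+k)$. ∎

## 3 Axiomatizing Conditioning

### 3.1 Long-Range Reflection

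Let BASE consist of propositional reasoning, the S5 axioms and necessitation for each $K_i$, and the following axioms and rules for each agent.

- **C1.** $\phi\to\phi$
- **C2.** $((\phi\to\psi)\wedge(\phi\to\chi))\Rightarrow(\phi\to(\psi\wedge\chi))$
- **C3.** $((\phi\to\chi)\wedge(\psi\to\chi))\Rightarrow((\phi\vee\psi)\to\chi)$
- **C4.** $((\phi\to\psi)\wedge(\phi\to\chi))\Rightarrow((\phi\wedge\psi)\to\chi)$
- **C10.** $(\phi\to\psi)\Rightarrow K(\phi\to\psi)$
- **KN.** $K\phi\Leftrightarrow(\neg\phi\to\mathit{false})$
- **T1.** $(\bigcirc\phi\wedge\bigcirc(\phi\Rightarrow\psi))\Rightarrow\bigcirc\psi$
- **T2.** $\bigcirc\phi\Leftrightarrow\neg\bigcirc\neg\phi$
- **PR.** $K\bigcirc\phi\Rightarrow\bigcirc K\phi$
- **RC1.** From $\phi\Leftrightarrow\phi'$ infer $(\phi\to\psi)\Rightarrow(\phi'\to\psi)$.
- **RC2.** From $\psi\Rightarrow\psi'$ infer $(\phi\to\psi)\Rightarrow(\phi\to\psi')$.
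- **RT1.** From $\phi$ infer $\bigcirc\phi$.

KN says that the entire cell is ordered, and PR is the usual axiom for perfect recall [HMV04]. The other names follow [FH97].

What else does conditioning give us? Suppose that tomorrow, in every cell, $\phi$ is negligible beside $\psi$. Example 2.2 shows that the same need not be true today. Something weaker does survive: each $\bigcirc\phi$-run has a $\bigcirc\psi$-run at or below it. The language has no operator for this relation, but it can state the consequences.

Define agent $i$'s *covering pairs* inductively:

- $(\phi\wedge(\phi\ll_i\psi),\ \psi)$ is a covering pair, for all $\phi$ and $\psi$.
- If $(\alpha,\beta)$ is a covering pair, then so is $(\bigcirc(K_i\theta\wedge\alpha),\ \bigcirc(K_i\theta\wedge\beta))$, for all $\theta$.

The formulas $K_i\theta$ describe what the agent learns on the way to the future comparison. For each covering pair $(\alpha,\beta)$ we have two axioms of *long-range reflection*:

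- **LR1.** $(\beta\ll\chi)\Rightarrow(\alpha\ll\chi)$
- **LR2.** $(\xi\ll(\chi\vee\alpha))\Rightarrow(\xi\ll(\chi\vee\beta))$

Let $\mathrm{AX}^{\rm pref}$ be BASE together with LR1 and LR2. A *theory over* an axiom system is a consistent set of formulas that contains all instances of its axioms and is closed under its rules. It need not be closed under substitution. An axiom system is *strongly complete* for a class if every consistent set of formulas holds at some point of a system in the class.

**Theorem 3.1.** *$\mathrm{AX}^{\rm pref}$ is sound for fading systems and strongly complete for preferential systems. Moreover, every theory over $\mathrm{AX}^{\rm pref}$ is the set of formulas valid in some preferential system.*

*Proof.* See Appendix A.1. ∎

The formulas valid in a fading system form such a theory. Thus, the language cannot tell conditioning apart from conditioning accompanied by arbitrary loss of comparisons.

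**Corollary 3.2.** *For every fading system there is a preferential system with the same valid formulas.*

### 3.2 Why the Axioms Must Look Arbitrarily Far Ahead

Can the long-range axioms be derived from short-range ones, perhaps by an induction rule? A *schematic rule* has finitely many premises and a conclusion, and may be used in all of its substitution instances. Call it *sound* if its conclusion is valid in every preferential system in which its premises are valid. All the rules of BASE are sound schematic rules. An *axiom scheme* is a schematic rule without premises, and its temporal depth is that of the formula before substitution.

**Theorem 3.3.** *Even for one agent, no proof system consisting of finitely many sound schematic rules and a set of valid axiom schemes of bounded temporal depth is complete for preferential systems. Each such proof system fails to derive some $\mathrm{NR}_k$.*

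*Proof.* See Appendix A.2. ∎

The reason can be seen with two runs. In a fading system, a strict preference can decay into incomparability, and a tie can decay into a strict preference. Ties and incomparabilities satisfy the same conditionals. A long period of indecision can therefore be read as incomparability from one end and as a tie from the other. Only a formula that reaches both ends can detect the conflict.

### 3.3 Well-Founded and Ranked Priors

Example 2.1 uses incomparable runs, and Example 2.2 uses an infinite descending chain. We now show that Theorem 3.3 needs both features.

A preferential system is *well-founded* if its priors have no infinite descending chains. More generally, it is *smooth* [KLM90] if, in every cell and for every formula $\phi$, each $\phi$-run has a minimal $\phi$-run at or below it. In a smooth system, $\phi\to\psi$ says that the minimal $\phi$-runs are $\psi$-runs. Consider the axiom of *strong reflection*:

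- **SR.** $K\bigcirc(\phi\to\psi)\Rightarrow(\bigcirc\phi\to\bigcirc\psi)$

**Theorem 3.4.** *BASE + SR is sound and strongly complete for smooth preferential systems. Its theorems are also exactly the formulas valid in all well-founded preferential systems.*

*Proof.* See Appendix A.3. ∎

A preferential system is *ranked* if each prior is the strict part of a total preorder, not necessarily well-founded. Let $\phi\lesssim\psi$ abbreviate $(\psi\ll\phi)\Rightarrow K\neg\phi$, read "$\psi$ is at least as plausible as $\phi$". We use the usual static axiom for rankings and an axiom of *weak reflection*:

- **C5.** $((\phi\to\psi)\wedge\neg(\phi\to\neg\xi))\Rightarrow((\phi\wedge\xi)\to\psi)$
- **WR.** $K\bigcirc(\phi\lesssim\psi)\Rightarrow(\bigcirc\phi\lesssim\bigcirc\psi)$

**Theorem 3.5.** *BASE + C5 + WR is sound and strongly complete for ranked preferential systems.*

*Proof.* See Appendix A.3. ∎

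The two logics are incomparable. Example 2.1 is well-founded and violates WR, while Example 2.2 is ranked and violates SR. In each class, the relation that passes from tomorrow to today can be expressed in the language, so a one-step axiom can be iterated.

### 3.4 Complexity

The lack of a finite axiomatization does not make the logic harder to decide than multi-agent S5 [HM92].

**Theorem 3.6.** *For every $n\ge1$, validity of $\mathcal L^{KCT}$ formulas in the class of all preferential systems is PSPACE-complete.*

*Proof.* See Appendix A.4. ∎

### 3.5 Other Approaches

Battigalli and Bonanno [BB97] study the axioms $B\bigcirc B\phi\Rightarrow B\phi$ and $B\phi\Rightarrow B\bigcirc B\phi$ for unchanging facts $\phi$. Friedman and Halpern derive both from conditioning a ranking under finite branching. They remark that both also hold for well-founded preference orderings [FH97, Section 4.1]. Example 2.1 shows that the second can fail if the ordering is not ranked.

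Friedman, Halpern, and Koller [FHK00] show that semantics for defaults that agree propositionally come apart in first-order logic. Here $K\bigcirc$ acts as a quantifier over tomorrow's cells, and a related separation appears in a propositional language. Halpern [Hal97] studies the static properties of the two ways of lifting an ordering to sets that underlie $\ll$ and our covering pairs.

Complete logics of belief revision are known in which the new information is named by a formula [vB07, Bon07]. Van Benthem and Dégremont [vBD10] characterize the temporal models generated by stepwise updates of plausibility orderings. In our setting, the observation need not be expressible, and the ordering is visible only through conditionals. The proof of Theorem 3.3 exploits both limitations.

## 4 Conclusion

We have described what agents can foresee, in the next-time language, when each conditions a single preference ordering in a synchronous system with perfect recall. With a well-founded prior, strict comparisons pass from the future to the present. With a ranked prior, weak comparisons do. With an arbitrary prior, what passes is a covering relation that conditionals reveal only indirectly, and its consequences must be postulated at unbounded distances.

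We have not treated priors that depend on the run, or temporal operators such as "until". The latter seem worth studying, since they can speak about all distances at once.

## A Proofs

### A.1 Proofs for Section 3.1

**Theorem 3.1.** *$\mathrm{AX}^{\rm pref}$ is sound for fading systems and strongly complete for preferential systems. Every theory over it is the set of formulas valid in some preferential system.*

**Soundness.** The axioms of BASE are valid in each ordered system, and its rules preserve validity there. For C1–C4 this is the standard soundness result for preorders [Bur81, Bou94], and the rest is immediate.

In a fading system, $\alpha\Rightarrow\Diamond\beta$ is valid for every covering pair. The base case follows from (2). For the step, suppose that $K\theta\wedge\alpha$ holds at $(r,m+1)$. Then $\beta$ holds at $(v,m+1)$ for some $v\preceq^{m+1}r$. This run also satisfies $K\theta$ at time $m+1$, and $v\preceq^m r$.

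It follows that $\neg\Diamond\beta\Rightarrow\neg\Diamond\alpha$ is valid. To check LR1 using (2), descend from an $\alpha$-run to a $\beta$-run, and then to a run satisfying $\chi\wedge\neg\Diamond\beta$. For LR2, note that a run satisfying $\alpha\wedge\neg\Diamond\xi$ has a run satisfying $\beta\wedge\neg\Diamond\xi$ at or below it.

**Laws of comparison.** Equivalence (1) and the following laws are derivable in BASE.

- **P1.** If $\vdash\phi'\Rightarrow\phi$ and $\vdash\psi\Rightarrow\psi'$, then $\vdash(\phi\ll\psi)\Rightarrow(\phi'\ll\psi')$.
- **P2.** $((\phi\ll\chi)\wedge(\psi\ll\chi))\Rightarrow((\phi\vee\psi)\ll\chi)$.
- **P3.** $(\phi\ll(\phi\vee\psi))\Rightarrow(\phi\ll\psi)$.
- **P4.** $K\neg\phi\Leftrightarrow(\phi\ll\mathit{false})$.
- **P5.** $((\xi\ll(\chi\vee\alpha))\wedge(\alpha\ll\beta))\Rightarrow(\xi\ll(\chi\vee\beta))$.

We use RC1 and RC2 without mention. For P1, enlarge $\psi$ by applying C3 with $(\psi'\wedge\neg\phi)\to\neg\phi$. To shrink $\phi$, obtain $(\phi\vee\psi)\to(\phi'\vee\psi)$ from C1 and C2, and apply C4. For P2, use P1 to give both conditionals the antecedent $\phi\vee\psi\vee\chi$, and apply C2. P3 is immediate. P4 and (1) follow from C1, C2, and KN. For P5, laws P1 and P2 give $(\xi\vee\alpha)\ll(\xi\vee\alpha\vee\chi\vee\beta)$, and we finish with P3 and P1.

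**Closed ideals.** Fix a theory $\Lambda$ over $\mathrm{AX}^{\rm pref}$. Provability now means membership in $\Lambda$, and $x,y$ range over maximal $\Lambda$-consistent sets. Fix an agent, and write
$$S/\bigcirc=\{\phi:\bigcirc\phi\in S\},\qquad N_x=\{\phi:K\neg\phi\in x\}.$$
An *ideal* is a set of formulas that contains $\mathit{false}$, is closed under disjunction, and contains every formula that provably implies one of its members. We use three standard facts.

- If no finite conjunction of members of $F$ lies in an ideal $J$, then $F$ extends to a maximal consistent set disjoint from $J$.
- $N_x$ is an ideal disjoint from $x$. If $y\cap N_x=\emptyset$, then $N_y=N_x$ by S5, and by C10 the sets $x$ and $y$ contain the same conditionals of this agent.
- $x/\bigcirc$ is maximal consistent, and $N_x/\bigcirc\subseteq N_{x/\bigcirc}$ by PR.

An ideal is *closed for $x$* if it includes $N_x$ and, for each covering pair $(\alpha,\beta)$, contains $\alpha$ whenever it contains $\beta$. Let $\mathrm{cl}(S)$ be the least closed ideal including $S$. For an ideal $I$, let
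$$D(I)=\{\phi:(\phi\ll\iota)\in x\text{ for some }\iota\in I\}.$$
These notions depend on $x$ only through $N_x$.

**Lemma A.1.** *Let $I$ be an ideal.*

*(a) $D(I)$ and $N_x$ are closed ideals.*

*(b) If $I$ is closed, then $D(I)\subseteq I$.*

*(c) $D(\mathrm{cl}(I))=D(I)$.*

*(d) If $\phi\in D(\mathrm{cl}(I\cup\{\phi\}))$, then $\phi\in D(I)$.*

*Proof.* (a) For $D(I)$, use P1, P2, P4, and LR1. When $I$ consists of the inconsistent formulas, $D(I)=N_x$ by P4.

(b) Suppose that $(\phi\ll\iota)\in x$ and $\iota\in I$. Closure gives $\phi\wedge(\phi\ll\iota)\in I$. Also $\neg(\phi\ll\iota)\in N_x\subseteq I$ by C10. Hence $\phi\in I$.

(c) Let $G$ be the set of $\psi$ such that, for all $\xi$ and $\chi$, if $(\xi\ll(\chi\vee\psi))\in x$, then $(\xi\ll(\chi\vee\iota))\in x$ for some $\iota\in I$. Clearly $I\subseteq G$. By P1, and by replacing two disjuncts in turn, $G$ is an ideal. It includes $N_x$ by P4 and P5, and it is closed by LR2. Thus $\mathrm{cl}(I)\subseteq G$. Now take $\chi=\mathit{false}$.

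(d) Apply (c) to the ideal generated by $I\cup\{\phi\}$. This gives $(\phi\ll(\phi\vee\iota))\in x$ for some $\iota\in I$. Now use P3. ∎

To carry an ideal $J$ forward from $x$ to $y=x/\bigcirc$, define
$$J^+=\{\phi:\bigcirc(K\theta\wedge\phi)\in J\text{ for some }\theta\text{ with }K\theta\in y\}.$$

**Lemma A.2.** *$J^+$ is an ideal including $J/\bigcirc$ and $N_y$. If $x\cap J=\emptyset$, then $y\cap J^+=\emptyset$. If $J$ is closed for $x$, then $J^+$ is closed for $y$.*

*Proof.* Closure under stronger formulas is clear, and for disjunctions we conjoin the two formulas $\theta$. For $\phi\in J/\bigcirc$, take $\theta=\mathit{true}$. For $\phi\in N_y$, take $\theta=\neg\phi$, which makes $\bigcirc(K\theta\wedge\phi)$ inconsistent. If $\phi$ and $K\theta$ are in $y$, then $\bigcirc(K\theta\wedge\phi)\in x$, which gives the second claim. The third follows from the inductive clause for covering pairs. ∎

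**The canonical system.** A *label for $x$* is a pair $\lambda=(J,I)$ of closed ideals with $D(I)\subseteq J\subseteq I$. By Lemma A.1, $(I,I)$ is a label whenever $I$ is closed. We call $(N_x,N_x)$ the *trivial* label. Write $(J',I')\sqsubset(J,I)$ if $J'\supseteq I$, and let $\sqsubseteq$ mean "$\sqsubset$ or equal". Both relations are transitive, and both imply $J'\supseteq J$.

Intuitively, $J$ lists the formulas that are false at and below a run. Labels extend the familiar device of pairing worlds with formulas [KLM90]. We also use counters to turn ties into descending chains, as in Segerberg's bulldozing [Seg71].

A run consists of a sequence $x_0,x_1,\dots$ with $x_{m+1}=x_m/\bigcirc$ and, separately for each agent, counters $c_m\in\mathbb N$ and labels $\lambda_m=(J_m,I_m)$ for $x_m$. We require that
$$x_m\cap J_m=\emptyset\qquad\text{and}\qquad J_m/\bigcirc\subseteq J_{m+1}.\tag{3}$$
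Trivial labels satisfy (3), so every maximal consistent set begins a run. A primitive proposition is true at time $m$ if it is in $x_m$. The agent's local state at time $m$ is
$$(N_{x_0},c_0,N_{x_1},c_1,\dots,c_{m-1},N_{x_m}).$$
This gives synchrony and perfect recall.

We use superscripts to indicate the run. Put $v\prec w$ if, for some $m$,
$$v\sim^m w,\qquad c_m^v>c_m^w,\qquad \lambda_k^v\sqsubseteq\lambda_k^w\ \text{ for all }k\le m.$$
Here $m$ must be the first index at which the counters differ. The relation is irreflexive. It is transitive, since if $u\prec v$ and $v\prec w$ have indices $m_1$ and $m_2$, then $\min(m_1,m_2)$ witnesses $u\prec w$. Thus, we have a preferential system.

Two runs in the same time-$m$ cell have the same counters before $m$. Therefore
$$v\preceq^m w\quad\text{implies}\quad\lambda_m^v\sqsubseteq\lambda_m^w.\tag{4}$$

**Lemma A.3.** *Let $w$ be a run, let $\lambda=(J,I)$ be a label for $x_m^w$, and let $y\cap J=\emptyset$.*

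*(a) There is a run $v\sim^m w$ with $x_m^v=y$, $\lambda_m^v=\lambda$, and trivial labels before $m$.*

*(b) If $\lambda\sqsubseteq\lambda_m^w$, there is a run $v\sim^m w$ with $v\prec w$, $x_m^v=y$, $\lambda_m^v=\lambda$, and the same labels as $w$ before $m$.*

*Proof.* In both cases the prescribed labels satisfy $J_k/\bigcirc\subseteq J_{k+1}$ for $k<m$. In (a) this follows from PR, and in (b) from $J\supseteq J_m^w$.

Put $y_m=y$ and work backwards. Suppose that $y_{k+1}$ is disjoint from $J_{k+1}$. Then $\{\bigcirc\phi:\phi\in y_{k+1}\}$ is disjoint from $J_k$, and is closed under conjunction up to equivalence. Extend it to a maximal consistent set $y_k$ disjoint from $J_k$. Then $y_k/\bigcirc=y_{k+1}$. Since $J_k\supseteq N_{x_k^w}$, we also have $N_{y_k}=N_{x_k^w}$.

For $k\ge m$, put $y_{k+1}=y_k/\bigcirc$ and $\lambda_{k+1}=(J_k^+,J_k^+)$. Lemma A.2 gives (3). Copy the counters of $w$ before $m$, put $c_m=c_m^w+1$, and choose the remaining counters arbitrarily. Give the other agents trivial labels and arbitrary counters. The resulting run has the required properties. ∎

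**Lemma A.4.** *A formula holds at $(r,m)$ if and only if it belongs to $x_m^r$.*

*Proof.* We use induction on the formula. Write $x=x_m^r$. The Boolean and temporal cases are immediate. If $K\phi\in x$, then $\neg\phi\in N_x$, so $\phi$ holds throughout the cell. Otherwise, Lemma A.3(a), with the trivial label, supplies a $\neg\phi$-run in the cell.

By (1), it remains to treat $\alpha\ll\beta$, where the claim is known for $\alpha$ and $\beta$. By (3), (4), and Lemma A.3(b),
$$\Diamond\alpha\text{ holds at }(w,m)\quad\text{iff}\quad\alpha\notin J_m^w.\tag{5}$$

Suppose that $(\alpha\ll\beta)\in x$. Let $w$ be an $\alpha$-run in the cell, with label $(J,I)$, and put $H=\mathrm{cl}(I\cup\{\alpha\})$. If $\beta\in H$, then Lemma A.1(d) gives $\alpha\in D(I)\subseteq J$, contradicting (3). So $\beta\notin H$. Lemma A.3(b) now gives a $\beta$-run $v\preceq^m w$ with label $(H,H)$. Since $\alpha\in H$, this run satisfies $\neg\Diamond\alpha$. Hence $\alpha\ll\beta$ holds by (2).

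Suppose that $(\alpha\ll\beta)\notin x$. Put $I=\mathrm{cl}(\{\alpha,\beta\})$. By Lemma A.1, $(D(I),I)$ is a label and $\alpha\notin D(I)$. Lemma A.3(a) gives an $\alpha$-run $w$ in the cell with this label. Let $v\preceq^m w$ be a $\beta$-run. Since $\beta\in I$ and $\beta\notin J_m^v$, (4) forces $v$ to have the same label as $w$. By (5), $v$ satisfies $\Diamond\alpha$. Hence $\alpha\ll\beta$ fails. ∎

Every $\Lambda$-consistent set now holds at time 0 of some run, and the valid formulas are exactly those in $\Lambda$. This proves Theorem 3.1. ∎

### A.2 Proofs for Section 3.2

**Theorem 3.3.** *Finitely many sound schematic rules, together with valid axiom schemes of bounded temporal depth, fail to derive some $\mathrm{NR}_k$.*

*Proof.* By Corollary 3.2, the rules preserve validity in each fading system, and the schemes are valid there. Let $\delta$ bound the temporal depth of all the schemes and all the formulas in the rules. Let $q$ be the number of primitive propositions in the finitely many rules. Choose $k>\delta+4^{q(\delta+1)}$.

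Let $F$ have two runs, $a$ and $b$, which no agent ever distinguishes. For agent 1, the run $a$ is strictly preferred at time 0, the runs are incomparable at times $1,\dots,k$, and $b$ is strictly preferred afterwards. For any other agents, the runs are always incomparable. If $p$ is true exactly on $a$, then $\mathrm{NR}_{k+1}$ fails at time 0.

It suffices to show that, under every truth assignment on $F$, the schemes are valid and the rules preserve validity. Substitution instances are then covered by changing the assignment. Fix an assignment.

*Times after 0.* Delete time 0, and make $a$ and $b$ tied for agent 1 at the old times $1,\dots,k$. The result is a fading system. Whether the two runs are tied or incomparable, (2) shows that $\phi\ll\psi$ holds just when there is no $\phi$-run. Thus, no formula changes its truth value. It follows that the schemes hold in $F$ at all times after 0. So does the conclusion of any rule whose premises are valid in $F$.

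*Schemes at time 0.* Modify $F$ by leaving the runs incomparable at all times after 0. This gives a fading system that agrees with $F$ up to time $k\ge\delta$. Hence the schemes hold in $F$ at time 0.

*Rules at time 0.* Suppose that the premises of a rule are valid in $F$. Let $\sigma_m$ record the values of the $q$ propositions at $(a,m)$ and $(b,m)$. By the choice of $k$, there are $1\le s<t\le k-\delta$ with $\sigma_{s+j}=\sigma_{t+j}$ for $0\le j\le\delta$. Put $g(0)=0$, and let $g(m+1)$ be $g(m)+1$ unless this equals $t$, in which case $g(m+1)=s$. Induction on $j$ gives
$$\sigma_{g(m+j)}=\sigma_{g(m)+j}\qquad\text{for all }m\text{ and all }j\le\delta.$$

Let $F'$ be the system whose time $m$ is a copy of time $g(m)$ in $F$. Its runs are incomparable at all times after 0, so it is fading. Since $g(m)+\delta\le k$, times $m,\dots,m+\delta$ of $F'$ have the same orderings, as well as the same values of the $q$ propositions, as times $g(m),\dots,g(m)+\delta$ of $F$. The premises are therefore valid in $F'$, and so is the conclusion. Taking $m=0$, the conclusion holds at time 0 of $F$. ∎

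### A.3 Proofs for Section 3.3

**Theorem 3.4.** *BASE + SR is sound and strongly complete for smooth preferential systems, and its theorems are the formulas valid in all well-founded ones.*

*Proof.* A minimal $\bigcirc\phi$-run of a time-$m$ cell is a minimal $\phi$-run of its own time-$(m+1)$ cell. This gives soundness.

For completeness, we first show that $\alpha\ll\beta$ is provable for every covering pair. In the base case, use P1 if $\phi\ll\psi$ holds. If it fails, then $K\neg\alpha$ holds by introspection, and we use P4 and P1. For the step, suppose that $\vdash\alpha\ll\beta$. Then
$$\vdash(K\theta\wedge\alpha)\ll(K\theta\wedge\beta).$$
Indeed, if $K\theta$ fails, P4 applies to the left side. If $K\theta$ holds, then $\neg K\theta\ll\mathit{false}$, and P1 and P5 apply. Necessitation and SR complete the step.

By P5, LR1 and LR2 are now derivable, so Lemmas A.1 and A.2 apply. We make two changes to the canonical system. Runs must also satisfy $I_m/\bigcirc\subseteq I_{m+1}$, and $\prec$ is defined using $\sqsubset$ in place of $\sqsubseteq$. It is still a strict partial order. If $v\prec w$ within a time-$m$ cell, we now have $J_m^v\supseteq I_m^w$.

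Lemma A.3(a) remains true. Part (b) holds when $\lambda\sqsubset\lambda_m^w$, with the labels $(I_k^w,I_k^w)$ before $m$. The backward construction is unchanged. Going forward, we use $(J^+,I^+)$, and must check that $D(I^+)\subseteq J^+$ at $y=x/\bigcirc$. Suppose that $\phi\ll\iota$ and $K\theta$ are in $y$, and that $\bigcirc(K\theta\wedge\iota)\in I$. By the claim about covering pairs,
$$\bigcirc\big(K\theta\wedge\phi\wedge(\phi\ll\iota)\big)\in D(I)\subseteq J.$$
Thus $\phi\wedge(\phi\ll\iota)\in J^+$. Since $\neg(\phi\ll\iota)\in N_y\subseteq J^+$, we get $\phi\in J^+$.

Lemma A.4 also remains true, with the same choices of labels. When $(\alpha\ll\beta)\in x$, the run labelled $(H,H)$ satisfies $\neg\Diamond\alpha$, because every run at or below it has $\alpha\in J_m$. When $(\alpha\ll\beta)\notin x$, the $\alpha$-run labelled $(D(I),I)$ has no $\beta$-run strictly below it, and itself satisfies $\Diamond\alpha$.

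To check smoothness, let $w$ be a $\phi$-run with label $(J,I)$. If $\phi\in I$, then $w$ is a minimal $\phi$-run. Otherwise, let $H=\mathrm{cl}(I\cup\{\phi\})$, and let $G$ be the ideal generated by $I\cup D(H)$. Then $G\subseteq H$. If $(\alpha,\beta)$ is a covering pair and $\beta\in G$, then $\alpha\in D(H)$, so $G$ is closed. Thus $(G,H)$ is a label, and $(G,H)\sqsubset(J,I)$.

We claim that $\phi\notin G$. Otherwise $\vdash\phi\Rightarrow(\iota\vee\xi)$ for some $\iota\in I$ and $\xi\in D(H)$. Lemma A.1(c) gives $\xi\ll(\iota'\vee\phi)$ for some $\iota'\in I$. By P1 and P3, $\xi\in D(I)\subseteq I$. Hence $\phi\in I$, a contradiction. So there is a $\phi$-run $v\prec w$ in the cell with label $(G,H)$. It is minimal because $\phi\in H$. This proves strong completeness.

Finally, suppose that $\phi_0$, of temporal depth $\delta$, holds at time 0 in this smooth system. For each agent, let $p_m(w)$ count the subformulas $\phi$ of $\phi_0$ for which there is no $\phi$-run strictly below $w$ in its time-$m$ cell. Put $v\prec'w$ if $v\prec w$ and $(p_0(v),\dots,p_\delta(v))$ is lexicographically greater than $(p_0(w),\dots,p_\delta(w))$. This is a strict partial order of bounded height.

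Let $\phi$ be a subformula of $\phi_0$, and let $w$ be a nonminimal $\phi$-run in a time-$m$ cell, where $m\le\delta$. Choose a minimal $\phi$-run $v\prec w$ in that cell. Then $p_k(v)\ge p_k(w)$ for all $k\le m$, with strict inequality at $m$. Hence $v\prec'w$. So the two orders have the same minimal $\phi$-runs in these cells. By induction on subformulas, $\phi_0$ remains true under the well-founded priors $\prec'$. ∎

**Theorem 3.5.** *BASE + C5 + WR is sound and strongly complete for ranked preferential systems.*

*Proof.* In a ranked system, $\psi\ll\phi$ holds just when the cell has no $\psi$-run, or has a $\phi$-run strictly preferred to all its $\psi$-runs. Thus $\phi\lesssim\psi$ says that each $\phi$-run in the cell is matched by a $\psi$-run in the cell that is at least as good in the total preorder. This property passes to unions of cells, so WR is sound. The soundness of C5 is standard.

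For completeness, we use maximal consistent sets of the present logic. C5 yields
$$(\phi\ll\psi)\Rightarrow((\phi\ll\chi)\vee(\chi\ll\psi)),$$
as one sees by applying it to $(\phi\vee\psi\vee\chi)\to\neg\phi$ with $\xi=\phi\vee\chi$. Together with P1–P5, this gives the usual properties of comparative possibility [Lew73] in each $x$:

- $\lesssim$ is a total preorder that extends provable implication and has $N_x$ as its least class.
- A disjunction is $\lesssim$ one of its disjuncts.
- $\phi\ll\psi$ holds just when $\phi\in N_x$ or $\psi\not\lesssim\phi$.

A *cut* for $x$ is a nonempty set of formulas that is downward closed under $\lesssim$. Cuts are ideals, they are linearly ordered by inclusion, and the least one is $N_x$.

If $J$ is a cut for $x$, then $J^+$ is a cut for $y=x/\bigcirc$. To see this, suppose that $\phi\lesssim\psi$ and $K\theta$ are in $y$, and that $\bigcirc(K\theta\wedge\psi)\in J$. Put $\theta'=\theta\wedge(\phi\lesssim\psi)$. Then $K\theta'\in y$ by introspection. Moreover,
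$$\vdash(K\theta'\wedge\phi)\lesssim(K\theta\wedge\psi).$$
If $K\theta'$ fails, the left side is in the least class. If it holds, then $\phi\lesssim\psi$ holds and $\neg K\theta$ is in the least class. Necessitation and WR now give $\bigcirc(K\theta'\wedge\phi)\in J$, so $\phi\in J^+$. The first two claims of Lemma A.2 use only BASE, and still apply.

A run is now a sequence $(x_m)$ as before, with counters $c_m$ and cuts $J_m,U_m$ for each agent. We require that $x_m\cap J_m=\emptyset$ and that
$$J_m\text{ is the largest cut }J\subseteq U_m\text{ with }J/\bigcirc\subseteq J_{m+1}.\tag{6}$$
A largest such cut always exists, since $N_{x_m}$ qualifies and a union of qualifying cuts qualifies. The trivial choice is $J_m=U_m=N_{x_m}$ for all $m$. The local state at time $m$ records $N_{x_k}$ for $k\le m$, and $c_k,U_k$ for $k<m$.

Compare runs lexicographically by the sequences
$$(N_{x_0},J_0,c_0,U_0,N_{x_1},J_1,c_1,U_1,\dots).$$
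Larger cuts $J_k$ and larger counters are preferred. The other entries are compared by any fixed linear order. This defines a total preorder. Within a time-$m$ cell, (6) makes every earlier $J_k$ a monotone function of $J_m$. Hence a run whose pair $(J_m,c_m)$ is lexicographically larger is strictly preferred.

Each time-$m$ cell realizes every choice of a cut $J_m$, a set $x_m$ disjoint from it, and a counter $c_m$. Determine the earlier cuts by (6), and construct the earlier sets as in Lemma A.3. For $k\ge m$, take $U_k=J_k$ and $J_{k+1}=J_k^+$. Use the trivial choice for the other agents.

It remains to prove the conditional case of Lemma A.4, the other cases being unchanged. Suppose that $(\alpha\ll\beta)\in x$. If $\alpha\in N_x$, the cell has no $\alpha$-run. Otherwise the cut $\{\xi:\xi\lesssim\alpha\}$ omits $\beta$, so some $\beta$-run in the cell has this cut. Every $\alpha$-run has a strictly smaller cut, and so $\alpha\ll\beta$ holds.

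Suppose that $(\alpha\ll\beta)\notin x$. Then $\alpha\notin N_x$, so the cell has an $\alpha$-run. Also $\beta\lesssim\alpha$, so the cut of any $\beta$-run omits $\alpha$. Keeping that cut and increasing the counter gives a strictly preferred $\alpha$-run. By (2), $\alpha\ll\beta$ fails. ∎

### A.4 Proofs for Section 3.4

**Theorem 3.6.** *For every $n\ge1$, validity in the class of all preferential systems is PSPACE-complete.*

*Proof.* Ladner [Lad77] showed that every modal logic between K and S4 is PSPACE-hard. This includes KD, the logic of serial Kripke structures. Translate $p$ as $K_1p$ and $\Box$ as $K_1\bigcirc$. The cells of agent 1, each linked to its subcells at the next time, form a serial structure in which this translation is faithful. Conversely, given a serial structure, take its infinite paths as runs, let each agent observe the path so far, and use empty priors. This proves hardness.

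For the upper bound, we give a nondeterministic polynomial-space test for satisfiability, which suffices by Savitch's theorem. Given $\phi_0$, rewrite its conditionals by (1) and (2), sharing repeated subformulas. Let $\Sigma$ consist of the pairs $(\xi,m)$ such that $\xi$ occurs in the result under exactly $m$ operators $\bigcirc$. Let $\delta$ be the temporal depth, and let $q\ge1$ bound the nesting of the operators $K_i$ and $\Diamond_i$. Then $|\Sigma|$, $\delta$, and $q$ are polynomial in $|\phi_0|$.

A *type* is a set $t\subseteq\Sigma$ that respects the Boolean connectives and satisfies the following conditions, whenever the pairs mentioned are in $\Sigma$:

- $(\bigcirc\xi,m)\in t$ if and only if $(\xi,m+1)\in t$.
- If $(K_i\xi,m)\in t$, then $(\xi,m)\in t$.
- If $(\xi,m)\in t$, then $(\Diamond_i\xi,m)\in t$.

Fix an agent. Write $t'\sim^m t$ if the types agree on her $K$-formulas at times up to $m$. Write $t'\le^m t$ if, in addition, each of her $\Diamond$-formulas in $t'$ at times up to $m$ is in $t$. Write $t'\equiv^m t$ if $\le^m$ holds in both directions. The relation $\equiv^{-1}$ always holds.

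A pair $(K\xi,m)\in\Sigma\setminus t$ is a *$K$-demand* of $t$ at $m$. A witness for it is a type $t'\sim^m t$ omitting $(\xi,m)$. A pair $(\Diamond\xi,m)\in t$ is a *$\Diamond$-demand* at $m$. A witness for it is a type $t'\le^m t$ containing $(\xi,m)$.

A *search* from $t$ for this agent is the call $\mathrm{Enter}(t,0,t)$ of the following procedures. A computation rejects if a guess is not as specified.

- **Enter$(t,m,z)$, for $m\le\delta$.** Guess a type $z'\sim^m t$ and a witness for each $K$-demand of $t$ at $m$. Require all the guessed types to be $\equiv^{m-1}z$. Call $\mathrm{Descend}(u,m,z')$ for $u=t$ and for each guessed type $u$.
- **Descend$(t,m,z)$.** Call $\mathrm{Enter}(t,m+1,z)$. For each $\Diamond$-demand of $t$ at $m$, guess a witness $u\equiv^{m-1}t$. Call $\mathrm{Enter}(u,m+1,z)$ if $u\equiv^m t$, and $\mathrm{Descend}(u,m,z)$ otherwise.
- **Enter$(t,\delta+1,z)$.** If fewer than $q$ searches are currently nested, start a search from $t$ for each other agent. Otherwise return.

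The algorithm guesses a type $t_0$ containing the rewritten formula at time 0, and starts a search from it for every agent. Along a branch of a search, the time increases or the set of $\Diamond$-formulas at the current time shrinks, at least every second call. Hence the recursion has polynomial depth and uses polynomial space.

*Satisfiable formulas are accepted.* By Appendix A.1, a satisfiable formula holds at time 0 in the canonical system. We choose all types from its runs. By (4) and Lemma A.3(b), the runs at or below $w$ in a time-$m$ cell realize exactly the pairs $(y,\lambda)$ such that $\lambda=(J,I)\sqsubseteq\lambda_m^w$ and $y\cap J=\emptyset$. Together with Lemma A.4, this has two consequences for the formulas in $\Sigma$. Within a cell, the agent's $\Diamond$-formulas at time $m$ depend only on her label $\lambda_m$. The arguments of her $K$-formulas and $\Diamond$-formulas depend only on $(x_m,\lambda_m)$.

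We maintain that, in $\mathrm{Enter}(t,m,z)$ with $m>0$, the type $z$ comes from a run with trivial labels before $m$, in the same time-$(m-1)$ cell as the run for $t$. Obtain $z'$ by making all the agent's labels trivial in the run for $t$. Lemma A.3(a) supplies the witnesses required by Enter, and Lemma A.3(b) supplies those required by Descend. Thus, all the guesses can be made.

*Accepted formulas are satisfiable.* Let $T$ be the set of first arguments of calls in one successful search, excluding the searches nested in it. Call a type *$m$-served* if all its demands at times up to $m$ have witnesses in $T$. This depends only on its $\equiv^m$-class.

We claim that both types in a call $\mathrm{Enter}(t,m,z)$ are $(m-1)$-served, and both types in a call $\mathrm{Descend}(t,m,z)$ are $m$-served. Argue by induction from the initial call. Each type passed by Enter to Descend is $\equiv^{m-1}t$ or $\equiv^{m-1}z$. Its $K$-demands at $m$ are those of $t$, and its $\Diamond$-demands at $m$ are met by its own call to Descend. A witness chosen by Descend shares the earlier demands and the time-$m$ $K$-demands of $t$. Either it is $\equiv^m t$, or its remaining demands at $m$ are met by its own call. This proves the claim. Every type in $T$ reaches a call of Enter at $\delta+1$, so $T$ contains witnesses for all the demands of its members.

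Now build a system whose runs are nodes carrying types. Start with a node of type $t_0$ in generation 0. Suppose that a node has generation $e<q$ and does not yet belong to a block for agent $i$. Attach as its block a copy of the set $T$ from the corresponding search, identifying the node with the copy of its type. The new nodes have generation $e+1$.

Within a block for agent $i$, use $\sim^m$ and $\le^m$ as her relations at time $m\le\delta$, and keep them constant afterwards. A node with no block for $i$ is related only to itself. Read the primitive propositions from the types. This is a fading system.

At a node of generation $e$, each pair in $\Sigma$ whose formula has at most $q-e$ nested operators $K_i,\Diamond_i$ is true just when it belongs to the node's type. This follows by induction on the formula. In the two modal cases, the node's block contains the required witnesses, and all its members have generation at most $e+1$. The converse directions follow from the definitions of types, $\sim^m$, and $\le^m$. In particular, $\phi_0$ holds at the root at time 0. By Theorem 3.1, it is satisfiable in a preferential system. ∎
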